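# The Price of Quantiles and Hard Filters in Offline Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile filtered imitation learning (QFIL) ignores the scale of the Q values at each state, and it either keeps or drops each action. We determine the cost of each choice. We consider deterministic tasks with horizon $H$, a binary terminal reward, and a fixed behavior success rate in $(0,1)$. The improvement operator sees rewards only through a critic with mean squared error $\varepsilon$ under the behavior policy. Write $\ell=\log(1/\varepsilon)$ and suppose $8\log H\le\ell=o(H)$. The best worst-case improvement is $\Theta(\sqrt{\ell/H})$ for scale-free operators and $\Theta(\min\{1,\ell/\sqrt H\})$ for deterministic hard filters. For operators that are both it is $\Theta(\ell/H)$, which QFIL attains. With the same critic, exponential advantage weighting succeeds with probability tending to one. For $\varepsilon=e^{-cH}$ we find the exact limiting guarantee of QFIL and the optimal amplification exponents over all rank-based operators.

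## 1 Introduction

Brandfonbrener et al. (2021) proposed QFIL as an alternative to exponentially weighted imitation. It imitates the actions whose estimated Q values lie above the $\tau$ quantile of the pushforward Q distribution. Their Proposition 1 bounds the improvement from below by a Wasserstein gain minus several error terms. One of these accounts for distribution shift and remains even when the critic is exact. This leaves open how much improvement could be guaranteed by a better analysis, a better choice of $\tau$, or a better filter.

In this paper we answer this question for deterministic tasks with a binary terminal reward, a simple model of goal reaching. We study operators that see rewards only through a critic, and we separate two features of QFIL. It is *scale-free*: stretching the Q values at a state does not change its output. It is also a deterministic *hard filter*. For a fixed behavior success rate, critic error $\varepsilon\le H^{-8}$ and $\ell=\log(1/\varepsilon)=o(H)$, the best guaranteed improvements are as follows.

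| | Deterministic hard filter | Arbitrary weights |
|---|---|---|
| **Scale-free** | $\Theta(\ell/H)$, attained by QFIL | $\Theta(\sqrt{\ell/H})$ |
| **May use scale** | $\Theta(\min\{1,\ell/\sqrt H\})$ | $\Theta(1)$, attained by exponential weights |

So QFIL is order-optimal among operators with both features, but either feature alone rules out constant improvement from a polynomially accurate critic. The exponential weights that QFIL was designed to replace have no such limitation.

We also treat exponentially accurate critics. There, suitable powers of the rank give the best possible exponents for amplifying rare successes and for suppressing rare failures.

## 2 Setup

Actions lie in $[0,1]$, the behavior policy $\beta$ is uniform, and the state at step $t\le H$ is the history $s_t=(a_1,\dots,a_{t-1})$. A *task* is a Borel set $S\subseteq[0,1]^H$ of successful trajectories. We identify a policy with its law on trajectories, so $J(\pi)=\pi(S)$. Let $p=J(\beta)\in(0,1)$ and $q=1-p$. Other deterministic tasks with a fixed initial state take this form if we regard the random seed of the behavior policy as the action.

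Define $V_t=\beta(S\mid a_1,\dots,a_t)$. Then $Q^\beta(s_t,a_t)=V_t$, $V_0=p$ and $V_H=\mathbf 1_S$. A critic $\widehat Q$ with values in $[0,1]$ is *$\varepsilon$-accurate* if

$$\frac1H\sum_{t=1}^H\mathbb E_\beta\big[(\widehat Q(s_t,a_t)-Q^\beta(s_t,a_t))^2\big]\le\varepsilon .$$

An *improvement operator* $\mathcal I$ maps a critic to a policy. It knows $\beta$, the dynamics, $p$, $H$ and $\varepsilon$, and it incurs no imitation or quantile estimation error. Like the QFIL improvement step, it does not read rewards directly. If it is randomized, we average its output law over its coins. The guaranteed improvement of a class $\mathcal C$ of operators is

$$\Delta_{\mathcal C}=\sup_{\mathcal I\in\mathcal C}\ \inf_{S,\widehat Q}\ J(\mathcal I(\widehat Q))-p,$$

where the infimum is over tasks with $\beta(S)=p$ and their $\varepsilon$-accurate critics.

Our negative results also apply in the discounted model of Brandfonbrener et al. (2021). Take $\gamma=1-1/H$, append an absorbing state, and multiply the critic at step $t$ by $\gamma^{H-t}$. Each of the $H$ steps has discounted occupancy at most $1/H$, so their value estimation assumption holds with $\varepsilon_Q\le\varepsilon$. All returns are multiplied by $\gamma^{H-1}\in[1/e,1]$.

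## 3 Limits on filtered improvement operators

We first define the classes of operators. We then give their guaranteed improvements, and finally turn to exponentially accurate critics.

### 3.1 Scale-free operators and hard filters

1. An operator is **scale-free** if its output is unchanged when each $\widehat Q(s,\cdot)$ is replaced by a strictly increasing affine function of itself. The function may depend on $s$. Weighting by advantages standardized at each state is an example.
2. An operator is **rank-based** if its output depends only on how $\widehat Q$ orders the actions at each state. Such operators are scale-free. Examples include best-of-$n$ action selection (Ghasemipour et al., 2021) and QFIL with sampled quantiles.
3. An operator is **hard** if it is deterministic and returns $\pi(\cdot|s)=\beta(\cdot\mid K(s))$ for sets $K(s)$ of positive measure. The sets may depend on the entire critic in any way.

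Let $U(s,a)$ be the behavior probability of the actions ranked below $a$ by $\widehat Q(s,\cdot)$, with ties broken by the value of $a$. Under $\beta$ this rank is uniform at every state. QFIL keeps $K(s)=\{a:U(s,a)\ge\tau\}$, so it is hard and rank-based. The binary advantage filter (Wang et al., 2020), taken to keep the actions at or above the exact behavior mean of $\widehat Q$, is hard and scale-free.

We use the subscripts sf, rank, hard, and both (hard and scale-free). In $\Delta_{\rm QFIL}$ the supremum is over $\tau$.

### 3.2 Guaranteed improvement

Our main result limits the three restricted classes in the table. Its proof is in Appendix A.

**Theorem 1.** *In the setting of Section 2, let $0<\varepsilon<q$ and $L=\log(2/\varepsilon)$. Then*

$$\Delta_{\rm sf}\le\sqrt{\frac{L}{2H}}+\frac\varepsilon2,\qquad \Delta_{\rm hard}\le\frac{6L+1}{\sqrt H}+\varepsilon,\qquad \Delta_{\rm both}\le\frac LH+\frac\varepsilon2 .$$

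Each $\Delta_{\mathcal C}$ is nonincreasing in $\varepsilon$. A fixed positive improvement therefore requires $\varepsilon\le e^{-\Omega(H)}$ for scale-free operators and $\varepsilon\le e^{-\Omega(\sqrt H)}$ for hard filters. With $p=1/2$, $H=1000$ and $\varepsilon=10^{-6}$, no hard scale-free operator can guarantee a success rate of $0.515$.

The three bounds have a common source. An accurate critic can miss any set of trajectories of behavior probability $\varepsilon/2$. A policy thus has a budget of about $L$ in log likelihood ratio.

A scale-free operator cannot tell a decisive step from a nearly irrelevant one, so it must spread this budget over all $H$ steps. Moving probability $\eta$ at one step costs order $\eta^2$ with soft weights and order $\eta$ with a hard filter. This gives the rates $\sqrt{L/H}$ and $L/H$. A hard filter that sees scale can find a decisive step. However, it can afford to change only about $L$ actions, which achieves little when success depends on the sum of all $H$ actions.

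All three rates are attained, as we prove in Appendix B.

**Theorem 2.** *Fix $p$ and let $H\to\infty$ with $\varepsilon\le H^{-8}$ and $\ell=\log(1/\varepsilon)=o(H)$. With constants depending only on $p$:*

1. *$\Delta_{\rm both}$ and $\Delta_{\rm QFIL}$ are $\Theta(\ell/H)$.*
2. *$\Delta_{\rm sf}$ and $\Delta_{\rm rank}$ are $\Theta(\sqrt{\ell/H})$.*
3. *$\Delta_{\rm hard}=\Theta(\min\{1,\ell/\sqrt H\})$.*
4. *The policy $\pi(a|s)\propto\beta(a|s)e^{\alpha\widehat Q(s,a)}$ with $\alpha=\ell/8$ has $J(\pi)\ge1-q\varepsilon^{p/8}-H\varepsilon^{1/4}$ for every task and $\varepsilon$-accurate critic.*

*If also $\ell/\log H\to\infty$, then $\Delta_{\rm QFIL}\sim q\log(1/q)\,\ell/H$, and for $p=1/2$ we have $\Delta_{\rm sf}\sim\sqrt{\ell/(2H)}$.*

**The critics in the lower bounds.** Each is the exact behavior value function of a nearby task with Bernoulli rewards. One labeled trajectory from that task is within total variation $\varepsilon$ of one from the true task. A dataset of $o(1/\varepsilon)$ trajectories cannot tell the two apart.

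### 3.3 Exponentially accurate critics

When $\varepsilon=e^{-cH}$, ranks suffice for constant improvement, and we can ask how best to use them. Define $\pi_\kappa(a|s)=\beta(a|s)\,w_\kappa(U(s,a))$, where

$$w_\kappa(u)=\begin{cases}\kappa u^{\kappa-1}&\kappa\ge1,\\ \kappa(1-u)^{\kappa-1}&0<\kappa<1.\end{cases}$$

For integer $\kappa$ this is best-of-$\kappa$ selection. In both cases the KL divergence from $\beta$ at each step is

$$D(\kappa)=\log\kappa+1/\kappa-1 .$$

Let $\kappa_-<1<\kappa_+$ be the two roots of $D(\kappa)=c$.

**Theorem 3.** *Fix $p$ and $c>0$, and let $H\to\infty$ with $\varepsilon=e^{-cH}$. Write $G_{\mathcal C}=p+\Delta_{\mathcal C}$ for the guaranteed success rate.*

1. *$G_{\rm QFIL}\to1-q^{e^c}$.*
2. *$p^{\kappa_-}\le\liminf G_{\rm rank}\le\limsup G_{\rm rank}\le2e\,p^{\kappa_-}$.*
3. *$\limsup(1-G_{\rm rank})\le q^{\kappa_+}$. For every $\kappa>\kappa_+$ there is $A>0$, depending only on $c$ and $\kappa$, such that $\liminf(1-G_{\rm rank})\ge Aq^\kappa$.*

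The proof is in Appendix C. The two roots are thus the optimal exponents as $p\to0$ and as $q\to0$. This holds over all rank-based operators, including those that use history and randomization.

QFIL is suboptimal at both ends. It multiplies a small success rate by only about $e^c$, and its failure exponent $e^c$ is smaller than $\kappa_+$. For example, $c=\log10$ is the threshold accuracy for $\tau=0.9$. It gives $\kappa_-\approx0.2045$, $\kappa_+\approx26.2$, and the following limiting guarantees.

| Behavior success $p$ | $10^{-4}$ | $0.01$ | $0.1$ |
|---|---|---|---|
| QFIL, best $\tau$ | 0.001 | 0.096 | 0.65 |
| Power weights, $\max\{p^{\kappa_-},1-q^{\kappa_+}\}$ | 0.15 | 0.39 | 0.94 |

**Tuning and iteration.** The limit on QFIL holds on a single task for all $\tau$ simultaneously (Lemma 7), so tuning $\tau$ with online evaluations does not avoid it. Neither does iterating QFIL, if evaluation only guarantees a mean squared Bellman residual of at most $\varepsilon$ under $\beta$.

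## 4 Related work

The closest work is Brandfonbrener et al. (2021), which gives a sufficient condition for QFIL to improve on the behavior but no impossibility result. Exponential advantage weighting appears in Wang et al. (2018). Part 4 of Theorem 2 is an elementary bound for it, included as the point of comparison. To our knowledge, the limits for entire classes of operators in Theorems 1 and 3 are new.

Rohatgi et al. (2025) study imperfect value functions on the same kind of history tree. They show that action-level sampling can amplify value errors and propose backtracking as a remedy. Hu and Wager (2021) prove lower bounds for off-policy evaluation under per-step overlap. Hiding a change of reward on a rarely visited set, as we do, is a standard device in such bounds.

Rank-based selection is better understood for a single decision. Huang et al. (2025) show that best-of-$n$ can be suboptimal under mean squared reward error. Gui et al. (2024) optimize rank weights for win rate at a given KL divergence, and Sriraman and Block (2026) analyze top-quantile selection under win rate. The expression $D(n)$ is the familiar KL formula for best-of-$n$; see Beirami et al. (2024). The dependence on the horizon studied here does not arise for a single decision.

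Two of our techniques come from work on biasing random processes. The first is the use of a power of the success probability as a potential. Haslegrave et al. (2020), following a conjecture of Azar et al. (1992), use one to show that a controller acting with probability $\eta$ at each step can raise an event's probability from $p$ to $p^{1-\eta}$. The second is the $\sqrt H$ scale for controlling a sequential process, which goes back to Lichtenstein et al. (1989). The two cases of Lemma 8 adapt the tampering attacks of Mahloujifar and Mahmoody (2019) and Etesami et al. (2019). Those works limit the number or frequency of interventions and can evaluate conditional probabilities wherever the process goes. We allow any number of interventions, and the limit comes from a critic that is accurate only on average under $\beta$.

## 5 Discussion

Discarding scale and filtering hard each carry their own superpolynomial cost in worst-case critic accuracy. No sharper analysis of QFIL under a mean squared error assumption can remove these costs.

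The results have a definite scope. They are worst-case statements on large state spaces and do not contradict QFIL's benchmark performance. The lower bounds do not cover operators that use logged rewards outside the critic. The hard-filter bounds require determinism, since random filtering can reproduce soft weights. The positive results assume deterministic dynamics, binary rewards and exact imitation. The sharp constants for hard filters, and for scale-free operators when $p\ne1/2$, remain open.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $x=p+\varepsilon/2$ and $L=\log(2/\varepsilon)$. All of our hard instances come from one lemma.

**Lemma 4 (Hiding a set).** *Let $\beta(S_0)=x$ and let $\psi:[0,1]\to[0,1]$ be Borel. Define*

$$\hat r=\Big(1-\frac\varepsilon2\Big)\mathbf 1_{S_0}+\frac{\varepsilon}{2H}\sum_{t=1}^H\psi(a_t),\qquad \widehat Q(s_t,a_t)=\int\hat r\,da_{t+1}\cdots da_H .$$

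*For every $B$ with $\beta(B)\le\varepsilon/2$, there is a task $S\subseteq S_0\setminus B$ with $\beta(S)=p$ for which $\widehat Q$ is $\varepsilon$-accurate.*

*Proof.* Since $\beta$ is atomless and $\beta(S_0\setminus B)\ge p$, a subset $S$ of measure $p$ exists. We have $|\hat r-\mathbf 1_{S_0}|\le\varepsilon/2$ and $\beta(S_0\setminus S)=\varepsilon/2$, so $\mathbb E_\beta|\hat r-\mathbf 1_S|\le\varepsilon$. Jensen's inequality gives $\mathbb E_\beta|\widehat Q(s_t,a_t)-V_t|\le\varepsilon$ for each $t$. The errors are at most 1 in absolute value, so their squares obey the same bound. ∎

The critic does not depend on $B$, so we may choose $B$ after seeing the operator's output law.

**Scale-free operators.** Let $\psi(a)=\mathbf 1[a>1-x]$, $b_t=\psi(a_t)$ and $\bar b=\frac1H\sum_tb_t$. For $i=1,\dots,H$, apply Lemma 4 with $S_0=S_i:=\{b_i=1\}$. At every state, each of the $H$ critics is a strictly increasing affine function of $\psi(a)$. A scale-free operator therefore returns the same $\pi$ for all of them. For any $B$,

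$$\min_i\pi(S_i\setminus B)\le\frac1H\sum_i\pi(S_i\setminus B)=\mathbb E_\pi[\bar b\,\mathbf 1_{B^c}].\tag{1}$$

Take $B=\{\bar b>x+\sqrt{L/(2H)}\}$. Hoeffding's inequality gives $\beta(B)\le e^{-L}=\varepsilon/2$. The right side of (1) is at most $x+\sqrt{L/(2H)}$, which proves the first bound.

**Hard scale-free operators.** For a hard filter, put

$$k_t=\beta(K(s_t)),\qquad C_t=\sum_{j\le t}\log(1/k_j).$$

The cost $C_t$ is nondecreasing and is determined by $s_t$. Since $1-k\le\log(1/k)$, every trajectory satisfies

$$\sum_t(1-k_t)\mathbf 1[C_t\le L]\le L.\tag{2}$$

The density $\Lambda=d\pi/d\beta$ equals $e^{C_H}$ almost surely under $\pi$. Take $B=\{\Lambda>e^L\}$, so that $\beta(B)\le\varepsilon/2$ by Markov's inequality.

Conditioning on $K(s_t)$ moves $\beta$ by $1-k_t$ in total variation, so $\mathbb E_\pi[b_t|s_t]\le x+1-k_t$. By (2), the right side of (1) is at most

$$\frac1H\sum_t\mathbb E_\pi\big[b_t\mathbf 1[C_t\le L]\big]\le x+\frac LH .$$

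**Hard operators.** Take $\psi=0$ and $S_0=\{\sum_ta_t>\theta\}$, with $\theta$ chosen so that $\beta(S_0)=x$. Let $\pi$ be the output, and define $C_t$ and $B$ as in the previous paragraph. Let $\pi'$ use the set $K(s_t)$ when $C_t\le L$ and all of $[0,1]$ otherwise. The two densities agree on $\{C_H\le L\}$, so $\pi(S_0\setminus B)\le\pi'(S_0)$.

Generate $\pi'$ by drawing independent uniform proposals $z_t$. Whenever $z_t$ falls outside the current set, replace it by a fresh draw from that set. If $N$ counts replacements, then $\sum_t a_t\le\sum_t z_t+N$.

By (2), the conditional replacement probabilities $\rho_t$ sum to at most $L$. Since $(1+\rho_t)e^{-\rho_t}\le1$, iterated conditioning gives $\mathbb E[2^Ne^{-\sum_t\rho_t}]\le1$. Hence

$$\mathbb P(N>3L)\le e^L2^{-3L}\le\varepsilon/2 .$$

Write $z_t=(\xi_t+u_t)/2$ with independent fair bits $\xi_t$ and uniform $u_t$. Given the $u_t$, the event $\theta-3L<\sum_t z_t\le\theta$ allows at most $6L+1$ values of $\sum_t\xi_t$. Each has probability at most $H^{-1/2}$. Therefore

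$$\pi'(S_0)\le x+\frac{6L+1}{\sqrt H}+\frac\varepsilon2,$$

and Lemma 4 completes the proof. ∎

## Appendix B: Proof of Theorem 2

We need four lemmas. Write $X_t=\widehat Q(s_t,a_t)$, and let $m_t$ and $\sigma_t^2$ be the mean and variance of $\widehat Q(s_t,a)$ for $a\sim\beta$. We omit $t$ when working at one state.

**Lemma 5 (Critic error).** *Let $\widehat Q$ be $\varepsilon$-accurate and let $\pi$ have density $\Lambda$ with respect to $\beta$. For $\lambda\in(0,1]$, put*

$$\delta=\big(\varepsilon^\lambda\,\mathbb E_\beta\Lambda^{1+\lambda}\big)^{1/(1+\lambda)} .$$

*If $\varphi:[0,1]\to\mathbb R$ has a concave nondecreasing modulus of continuity $\omega$, then*

$$\sum_t\mathbb E_\pi\big[|\varphi(X_t)-\varphi(V_t)|+|\varphi(m_t)-\varphi(V_{t-1})|\big]\le2H\omega(\delta).\tag{3}$$

*If also $\varphi(0)=0$, $\varphi(1)=1$ and $\mathbb E_\pi[\varphi(X_t)|s_t]\ge\varphi(m_t)$ at every state, then $J(\pi)\ge\varphi(p)-2H\omega(\delta)$.*

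*Proof.* Let $e_t$ be either $X_t-V_t$ or its conditional mean under $\beta$, which is $m_t-V_{t-1}$. In both cases $|e_t|\le1$ and $\frac1H\sum_t\mathbb E_\beta e_t^2\le\varepsilon$. Hölder's inequality with exponents $1+\lambda$ and $(1+\lambda)/\lambda\ge2$ gives $\frac1H\sum_t\mathbb E_\pi|e_t|\le\delta$. Concavity of $\omega$ yields (3). For the last claim, apply (3) to the identity

$$J(\pi)-\varphi(p)=\sum_t\mathbb E_\pi[\varphi(V_t)-\varphi(V_{t-1})].\qquad∎$$

With $\lambda=1$ we have $\delta\le\sqrt{\varepsilon\|\Lambda\|_\infty}$.

**Lemma 6 (Power potentials).** *Fix a state and let $\pi(\cdot|s)\ll\beta$.*

1. *If $\kappa\ge1$ and $\pi(U\le u)\le u^\kappa$ for all $u\in[0,1]$, then $\mathbb E_\pi(1-X)^\kappa\le(1-m)^\kappa$.*
2. *If $0<\kappa\le1$ and $\pi(U\ge1-u)\ge u^\kappa$ for all $u\in[0,1]$, then $\mathbb E_\pi X^\kappa\ge m^\kappa$.*

*Proof.* For part 1, let $F(y)=\beta(1-X>y)$ and $I(y)=\int_0^yF\ge yF(y)$. Up to null sets, $\{1-X>y\}=\{U\le F(y)\}$. Thus

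$$\mathbb E_\pi(1-X)^\kappa\le\int_0^1\kappa\,(yF(y))^{\kappa-1}F(y)\,dy\le\int_0^1\kappa I^{\kappa-1}I'=(1-m)^\kappa .$$

For part 2, use $F(y)=\beta(X>y)$ and integrate over $\{F>0\}$. The first inequality reverses by hypothesis, and the second reverses because $\kappa\le1$. ∎

Call a set *increasing* if it is closed under increasing any coordinate. If $S_0$ is increasing and $\psi(a)=a$, the critic of Lemma 4 is strictly increasing in the action at every state. Then $U(s,a)=a$, and a rank-based operator has the same output for all such $S_0$.

**Lemma 7 (QFIL).** *Let $\kappa=1/(1-\tau)$. With any $\varepsilon$-accurate critic, QFIL satisfies*

$$J\ge1-q^\kappa-2H\kappa\sqrt{\kappa^H\varepsilon}.\tag{4}$$

*Conversely, define $z$ by $(1-z)^H=1-x$. There is one task with an $\varepsilon$-accurate critic on which every $\tau$ gives*

$$J\le1-(1-e^{L/H}z)_+^H.\tag{5}$$

*Proof.* Under QFIL, $\pi(U\le u)=(1-\kappa(1-u))_+\le u^\kappa$ by Bernoulli's inequality. Also $\Lambda\le\kappa^H$. Lemmas 5 and 6 with $\varphi(v)=1-(1-v)^\kappa$ give (4).

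For (5), use Lemma 4 with $S_0=\{\max_ta_t>1-z\}$, $\psi(a)=a$ and $B=[\tau_0,1]^H$, where $1-\tau_0=e^{-L/H}$. The QFIL policy is uniform on $[\tau,1]^H$. If $\tau\ge\tau_0$, it stays in $B$ and has return zero. Otherwise its actions independently exceed $1-z$ with probability at most $e^{L/H}z$. ∎

In this example, the value function of $\hat r$ under any product policy is strictly increasing in the action. Its Bellman residual on the true task is zero before step $H$, and has mean square at most $\varepsilon$ under $\beta$ at step $H$. Iterating QFIL with these critics returns the uniform law on $[\tau,1]^H$ in every round. This proves the claim about iteration in Section 3.3.

**Lemma 8 (An efficient hard filter).** *At a state with $\sigma>0$, let $Z=X-m$. There is a threshold set $K=\{Z>y\}$ whose mass $k=\beta(K)$ and gain $g=\mathbb E_\beta[Z|K]$ satisfy*

$$k\ge\sigma^2/4,\qquad g\ge(\sigma/3)\log(1/k),\qquad\mathbb E_\beta[Z^2|K]\le4g .$$

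*Proof.* Suppose first that $\mathbb EZ_+^2\ge\sigma^2/2$. Then some rational $y\in(0,1)$ has $\beta(Z>y)\ge\max\{e^{-3y/\sigma},\sigma^2/4\}$. Otherwise, right continuity of the tail would give

$$\mathbb EZ_+^2=\int_0^12y\,\beta(Z>y)\,dy\le\frac{2\sigma^2}{9}+\frac{\sigma^2}{4}<\frac{\sigma^2}{2}.$$

Take the first such $y$ in a fixed enumeration. Then $g\ge y\ge(\sigma/3)\log(1/k)$, and $Z^2\le Z$ on $K$.

In the remaining case $\mathbb EZ_-^2\ge\sigma^2/2$, and we take $y=-\sigma/2$. Since $\mathbb EZ=0$ and $|Z|\le1$,

$$kg=\mathbb E[|Z|;K^c]\ge\mathbb E[Z^2;K^c]\ge\sigma^2/4 .$$

Hence $k\ge\sigma^2/4$ and $\mathbb E[Z^2|K]\le\sigma^2/k\le4g$. Also $kg\ge(\sigma/2)(1-k)$, so $g\ge(\sigma/2)(1/k-1)\ge(\sigma/2)\log(1/k)$. ∎

We now prove Theorem 2. The upper bounds on the orders follow from Theorem 1.

**QFIL.** Fix $\theta\in(0,1)$ and take $\kappa=e^{\theta\ell/H}$ in (4). The improvement is at least

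$$(1-o(1))\,\theta q\log(1/q)\,\frac\ell H-2H\kappa\,\varepsilon^{(1-\theta)/2}.$$

For $\theta=1/2$ the last term is $O(1/H)=o(\ell/H)$, which proves part 1. If $\ell/\log H\to\infty$, it is negligible for every fixed $\theta<1$.

For the matching constant, note that $Hz\to\log(1/q)$. Bernoulli's inequality gives

$$(1-e^{L/H}z)^H\ge(1-x)\Big(1-\frac{Hz(e^{L/H}-1)}{1-z}\Big).$$

So (5) bounds the improvement by $(1+o(1))\,q\log(1/q)\,\ell/H$.

**Rank weights.** Use $\pi_\kappa$ with $\kappa=1+\sqrt{\ell/(2H)}$. The ranks are independent and uniform under $\beta$, so

$$\mathbb E_\beta\Lambda^2=\Big(\frac{\kappa^2}{2\kappa-1}\Big)^H\le e^{H(\kappa-1)^2}=\varepsilon^{-1/2}.$$

Lemmas 5 and 6 give an improvement of at least $q-q^\kappa-2H\kappa\varepsilon^{1/4}=\Omega(\sqrt{\ell/H})$. This proves part 2.

**The sharp scale-free constant.** For $\eta\in(0,1)$, use the weight $w=1+\eta(X-m)/R$. Here $R\le1$ is the essential supremum of $X$ minus its essential infimum at the state, and $w=1$ if $R=0$. This operator is scale-free, and

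$$|w-1|\le\eta,\quad \mathbb E_\beta(w-1)^2\le\frac{\eta^2}4,\quad \mathbb E_\pi X-m\ge\eta\sigma^2,\quad \mathbb E_\pi(X-m)^2\le(1+\eta)\sigma^2 .$$

Let $b=\eta/(1+2\eta)$ and $\varphi(v)=v+bv(1-v)$. Expanding around $m$ gives

$$\mathbb E_\pi\varphi(X)-\varphi(m)\ge(1-b)\eta\sigma^2-b(1+\eta)\sigma^2=0 .$$

By Lemma 5, the improvement is at least $bpq-4H\delta$. Taylor's theorem for $w^{1+\lambda}$ at each step gives

$$\mathbb E_\beta\Lambda^{1+\lambda}\le\exp\Big(\frac{H\lambda(1+\lambda)\eta^2}{8(1-\eta)}\Big).$$

Fix $\lambda$ and take $\eta^2=8\ell/((1+2\lambda)H)$, which tends to zero. Then $\delta\le e^{-\Omega_\lambda(\ell)}$, so $H\delta$ is negligible when $\ell/\log H\to\infty$. At $p=1/2$ the improvement is at least $(1-o(1))\sqrt{\ell/(2(1+2\lambda)H)}$. Letting $\lambda\downarrow0$ matches Theorem 1.

**Hard filters.** Let $\sigma_0^2=pq/(2H)$, and define $C_t$ as in Appendix A, with $C_0=0$. Call step $t$ *active* if $C_{t-1}<\ell/2$. At an active step with $\sigma_t\ge\sigma_0$, use the set from Lemma 8 and let $g_t$ be its gain. At all other steps, keep every action and put $g_t=0$.

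Then $\Lambda\le4\varepsilon^{-1/2}/\sigma_0^2$, so Lemma 5 applies with $H\delta=O(H^{-1/2})$. Let $\Gamma=\mathbb E_\pi\sum_tg_t$. Applying (3) to the identity function gives

$$J(\pi)\ge p+\Gamma-2H\delta .$$

To bound $\Gamma$ from below, let $T$ be the last active step and $f(v)=v(1-v)$. At any active step,

$$f(m_t)-\mathbb E_\pi[f(X_t)|s_t]=-f'(m_t)g_t+\mathbb E_\pi[(X_t-m_t)^2|s_t]\le5g_t+\sigma_0^2 .$$

Whether step $t$ is active is determined by $s_t$. Summing over active steps and using (3),

$$pq-\mathbb E_\pi f(V_T)\le5\Gamma+pq/2+2H\delta .$$

Since $f(V_H)=0$, we have $\mathbb E_\pi f(V_T)\le\pi(T<H)/4$. For large $H$ it follows that either $\Gamma\ge pq/20$ or $\pi(T<H)\ge pq/2$.

On $\{T<H\}$ we have $C_T\ge\ell/2$, so Lemma 8 gives $\sum_tg_t\ge\sigma_0\ell/6$. Therefore

$$\Gamma\ge\min\{pq/20,\ pq\,\sigma_0\ell/12\}.$$

Since $\ell\to\infty$, this dominates $2H\delta$ and proves part 3.

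**Exponential weights.** Let $\pi^\circ$ use the weights $e^{\alpha Q^\beta}$. By Jensen's inequality, its normalizer at step $t$ is at least $e^{\alpha V_{t-1}}$. The product telescopes to give $d\pi^\circ/d\beta\le e^{\alpha(V_H-p)}$. So $\pi^\circ$ fails with probability at most $qe^{-\alpha p}$.

At each state, $\pi$ is $\pi^\circ$ reweighted by $W=e^{\alpha(\widehat Q-Q^\beta)}$. Their total variation distance there is

$$\tfrac12\mathbb E_{\pi^\circ}\big|W/\mathbb E_{\pi^\circ}W-1\big|\le\mathbb E_{\pi^\circ}|W-1|\le e^\alpha\,\mathbb E_{\pi^\circ}|\widehat Q-Q^\beta| .$$

Couple the policies until they first differ, and use $d\pi^\circ/d\beta\le e^\alpha$. This gives $1-J(\pi)\le qe^{-\alpha p}+e^{2\alpha}H\sqrt\varepsilon$. Setting $\alpha=\ell/8$ proves part 4. ∎

## Appendix C: Proof of Theorem 3

**QFIL.** Apply (4) with a fixed $\kappa\in(1,e^c)$, and then let $\kappa\uparrow e^c$. In (5), $e^{L/H}\to e^c$ and $Hz\to\log(1/q)$. Both bounds tend to $1-q^{e^c}$.

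**Guarantees for power weights.** Fix $\kappa\in(\kappa_-,\kappa_+)$, so that $D(\kappa)<c$. For small $\lambda>0$,

$$\int_0^1w_\kappa^{1+\lambda}=\frac{\kappa^\lambda}{1+\lambda(1-1/\kappa)}=e^{\lambda D(\kappa)+O(\lambda^2)} .$$

The moment $\mathbb E_\beta\Lambda^{1+\lambda}$ is the $H$th power of this quantity. For a small fixed $\lambda$, the $\delta$ of Lemma 5 is therefore exponentially small in $H$.

For $\kappa<1$, use $\varphi(v)=v^\kappa$ and $\omega(y)=y^\kappa$. For $\kappa\ge1$, use $\varphi(v)=1-(1-v)^\kappa$ and $\omega(y)=\kappa y$. Lemmas 5 and 6 give $J(\pi_\kappa)\ge p^\kappa-o(1)$ and $J(\pi_\kappa)\ge1-q^\kappa-o(1)$, respectively. Now let $\kappa$ tend to either root.

For the converses, fix a rank-based operator and take $\psi(a)=a$. Let $\pi$ be its common output for all increasing sets $S_0$. We construct a set $B$ with $\beta(B)\le\varepsilon/2$ and a random increasing $S_0$ of measure $x$. By Fubini's theorem and Lemma 4, any bound on $\mathbb P(a\in S_0)$ that holds for all trajectories $a\notin B$ also bounds $J(\pi)$ on some task.

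**Rare successes.** Fix $0<\kappa<\kappa_-$. Under $\beta$, the variables $Z_t=-\log(1-a_t)$ are independent standard exponentials. Let $B=\{\frac1H\sum_tZ_t>1/\kappa\}$. Chernoff's bound gives $\beta(B)\le e^{-HD(\kappa)}$, which is at most $\varepsilon/2$ for large $H$.

Let $d=\log(1/x)$. Cut $[0,d]$ at the points of a Poisson process of rate $\kappa$, and assign each piece to an independent uniform coordinate. Let $\theta_t$ be the total length assigned to coordinate $t$. The set

$$S_0=\{Z_t\ge\theta_t\text{ for all }t\}$$

is increasing and has measure $e^{-d}=x$.

Fix $a\notin B$ and let $F(z)=\frac1H|\{t:Z_t\ge z\}|$. For $a$ to lie in $S_0$, each piece must be assigned to a coordinate whose $Z_t$ is at least the length of the piece. The ordered locations of $n$ cuts have density $\kappa^ne^{-\kappa d}$. Writing $z_j$ for the lengths and summing over $n$,

$$\mathbb P(a\in S_0)\le\mathbb E\prod_jF(z_j)=e^{-\kappa d}\int_{[0,d]}F(d-y)\,\nu(dy)=\frac{x^\kappa}{H}\sum_t\nu([d-Z_t,d]).$$

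Here $\nu=\sum_{n\ge0}\mu^{*n}$, and $\mu(dz)=\kappa F(z)\,dz$ on $[0,\infty)$.

Since $a\notin B$, the measure $\mu$ has mass at most 1. So $\nu$ counts the expected visits of a possibly killed random walk with step law $\mu$. Restarting the walk at its first visit to a closed interval of length $1/\kappa$ shows that the interval has measure at most $\nu([0,1/\kappa])$. The density of $\mu$ is at most $\kappa$, so

$$\nu([0,1/\kappa])\le\sum_{n\ge0}\frac1{n!}=e .$$

Thus $\nu([d-Z_t,d])\le e(1+\kappa Z_t)$. Averaging over $t$ gives $\mathbb P(a\in S_0)\le2e\,x^\kappa$. Letting $H\to\infty$ and then $\kappa\uparrow\kappa_-$ proves part 2.

**Rare failures.** Fix $\kappa_+<\kappa_1<\kappa$ and $0<h<1/\kappa_1-1/\kappa$. Let $Y_t=-\log a_t$, and for $M=nh$ define

$$B=\Big\{\frac1H\sum_t\min(Y_t,M)<\frac1{\kappa_1}\Big\}.$$

Chernoff's bound gives

$$\beta(B)\le\Big(e^{1-1/\kappa_1}\,\mathbb E_\beta e^{-(\kappa_1-1)\min(Y_1,M)}\Big)^H .$$

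As $M\to\infty$, the base tends to $e^{-D(\kappa_1)}<e^{-c}$. We can therefore fix an integer $n$, independent of $p$, such that $\beta(B)\le\varepsilon/2$ for all large $H$.

Let $d=-\log(1-x)$. Draw $j$ uniformly from $\{1,\dots,n\}$, put $r=\lceil d/(jh)\rceil$, and choose $r$ distinct coordinates uniformly. Let the complement of $S_0$ be the event that $Y_t\ge d/r$ at all chosen coordinates. Then $S_0$ is increasing and has measure $x$.

Fix $a\notin B$ and let $F(z)=\frac1H|\{t:Y_t\ge z\}|$. Some $j\le n$ satisfies $F(jh)\ge e^{-\kappa jh}$, since otherwise

$$\frac1{\kappa_1}\le\int_0^MF\le h+h\sum_{j\ge1}e^{-\kappa jh}\le h+\frac1\kappa,$$

contradicting the choice of $h$.

This $j$ is drawn with probability $1/n$, and it satisfies $d/r\le jh$ and $rjh\le d+M$. Sampling the coordinates with replacement changes probabilities by at most $r^2/H=o(1)$. Hence, uniformly over $a\notin B$,

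$$\mathbb P(a\notin S_0)\ge\frac{F(jh)^r}{n}-o(1)\ge\frac{e^{-\kappa M}}{n}(1-x)^\kappa-o(1).$$

This proves part 3 with $A=e^{-\kappa M}/n$. ∎
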